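# A Short Proof of Threshold Optimality for Temporal Fair NOMA Scheduling with Bounded, Jointly Continuous Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-orthogonal multiple access (NOMA), several users may share a time-slot. A temporally fair scheduler keeps each user's long-run share of the slots between a lower and an upper demand. A theorem of Shahsavari, Shirani and Erkip concerns feasible demands and utility vectors that are i.i.d., bounded and jointly continuous. It states that some *threshold based strategy* (TBS) is optimal and that every optimal strategy is equivalent to a TBS. We give a short, elementary proof. The thresholds minimize one explicit function, and one inequality yields both optimality and equivalence. The same argument covers equality and inequality demands, demands on the boundary of the feasible region, and any family of admissible user subsets. Upper demands are imposed on the limit superior of the shares, as in those authors' later formulation. An example shows that the theorem fails if they are imposed only on the limit inferior, as originally printed.

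## I. Introduction

A base station using NOMA can serve a group of users in one resource block, whereas orthogonal multiple access (OMA) allows only one. The value of serving a group changes with the channel, and an opportunistic scheduler exploits these changes. Temporal fairness limits this freedom by bounding the fraction of time for which each user is active.

For OMA systems, Liu, Chong and Shroff [2] showed that it is optimal to add a suitable constant, or threshold, to each user's performance value and to serve the user with the largest sum. Kulkarni and Rosenberg [3] studied multiple constraints and multiple interfaces. For NOMA systems, Shahsavari, Shirani and Erkip [1, Theorem 1] gave the existence and equivalence theorem described in the abstract.

The main difficulty is the existence of suitable thresholds. There are only $n$ of them, yet they determine the offsets of all groups. The proof in [1] has three cases:

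- Equality demands with unrestricted group size are treated using the OMA result and the Poincaré–Miranda theorem.
- Restricted group size requires an "avoiding cones" extension of that theorem. The details are given for groups of at most two.
- Inequality demands require a further optimization over share vectors, which is sketched.

That argument depends on which groups are allowed, so full-duplex systems were later given a separate proof [4, Theorem 3].

In this work, we prove the theorem using only the strong law of large numbers, dominated convergence, and compactness in $\mathbb{R}^n$. We use no fixed point, separation or duality theorem, and we do not use the OMA result. The argument makes no distinction between types of demands or families of groups.

Several ingredients have precedents. The Lagrangian upper bound, which is the case $\epsilon=0$ of Lemma 1, is the comparison argument of [1], [2]. Obtaining offsets by optimizing an expected maximum is standard in semi-discrete optimal transport [6], including its variant with storage fees [7], and is also used in fair classification [8]. In those transport problems each option has a free offset, while here the offsets are tied together. Deleting terms along a recession direction, as in Lemma 2, is a device from Frank–Wolfe type existence theorems [9], [10] and facial reduction [11]. Splitting according to the size of a margin is familiar from classification theory [12]. Our contribution is to reduce the whole scheduling theorem to these elementary steps. In particular, boundedness makes the deletion step exact at a finite threshold vector, so strict feasibility is not needed.

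Section III fixes the model and explains the one correction that the printed definition in [1] requires. Section IV states the theorem and three lemmas, whose complete proofs form the Appendix.

## II. Notation

We write $[n]=\{1,\dots,n\}$, $x\cdot y$ for the inner product in $\mathbb{R}^n$, and $\|x\|$ for the Euclidean norm. The indicator of an event $\mathcal{A}$ is $\mathbb{1}_{\mathcal{A}}$. "Almost surely" is abbreviated a.s.

## III. System Model

There are $n$ users $u_1,\dots,u_n$. The subsets of users that may be activated together are called *virtual users*. They form an arbitrary nonempty family $\mathsf{V}=\{\mathcal{V}_1,\dots,\mathcal{V}_m\}$, and $v_j\in\{0,1\}^n$ denotes the incidence vector of $\mathcal{V}_j$. In [1], $\mathsf{V}$ consists of the nonempty sets of at most $N_{max}$ users.

**Definition 1 (Performance Vector).** Activating $\mathcal{V}_j$ in slot $t$ yields utility $R_{j,t}$. The vectors $(R_{1,t},\dots,R_{m,t})$, $t\in\mathbb{N}$, are independent copies of a vector $R=(R_1,\dots,R_m)$. As in [1, Definition 2 and Remark 1], $R$ has a joint density and lies in $[-M,M]^m$ a.s. for some constant $M$.

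**Definition 2 (Scheduling Strategy).** A strategy $Q$ chooses an index $Q_t\in[m]$ in each slot $t$, as a possibly randomized function of the performance vectors up to time $t$. Its share vector and utilities are

$$A^Q_t=\frac1t\sum_{k=1}^t v_{Q_k},\qquad U^Q_t=\frac1t\sum_{k=1}^t R_{Q_k,k},\qquad U^Q=\liminf_{t\to\infty}U^Q_t .$$

Given demands $0\le \underline w_i\le\overline w_i\le1$, the strategy is *fair* if a.s.

$$\underline w_i\le\liminf_{t\to\infty}A^Q_{i,t}\le\limsup_{t\to\infty}A^Q_{i,t}\le\overline w_i,\qquad i\in[n].\tag{1}$$

The set of fair strategies is $\mathcal{Q}$. A strategy $Q\in\mathcal{Q}$ is *optimal* if $U^Q\ge U^{Q'}$ a.s. for each $Q'\in\mathcal{Q}$.

**Definition 3 (Equivalence).** We write $Q\sim Q'$ if $\frac1t\sum_{k=1}^tP(Q_k=Q'_k)\to1$.

**Definition 4 (TBS).** For a threshold vector $\lambda\in\mathbb{R}^n$, define the scheduling measures, the winning index and the winning margin by

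$$S_j=R_j+\lambda\cdot v_j,\qquad J=\operatorname*{argmax}_{j\in[m]}S_j,\qquad \Gamma=S_J-\max_{j\ne J}S_j .$$

Ties go to the smallest index, and $\Gamma=\infty$ if $m=1$. The corresponding variables in slot $t$ are $S_{j,t}$, $J_t$ and $\Gamma_t$. The strategy $Q_{TBS}(\lambda)$ chooses $J_t$ in slot $t$.

A tie places $R$ on one of finitely many hyperplanes. Since $R$ has a density, for each $\lambda$ we have

$$\Gamma>0\quad\text{a.s.}\tag{2}$$

This is our only use of the density.

**Remark 1.** As printed, [1, Definition 4] places both bounds on the limit inferior. The version with the limit superior is offered as an alternative in [1, Remark 3]. The same authors use exactly (1) when they restate the existence assertion [5, Definition 2 and Theorem 1]. The two versions agree for strategies whose shares converge, and for all strategies when every $\overline w_i=1$. In general the theorem is false for the printed version, as the following example shows.

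**Example 1.** Let $n=N_{max}=2$ and let all demands equal $1/2$. Take independent utilities, uniform on $[0,1]$ for the single users and on $[2,3]$ for the pair. The shares of a TBS converge. If both limits are $1/2$, the TBS selects the pair with probability zero, so its utility is at most $1$.

Now serve the pair in every even slot. In odd slots $t$ with $r!\le t<(r+1)!$, serve $u_1$ if $r$ is odd and $u_2$ if $r$ is even. Both shares have limit inferior $1/2$, and the utility is $3/2$. Thus no TBS would be optimal if this strategy counted as fair.

## IV. Existence of Optimal Threshold Based Strategies

### A. The Main Theorem

For $\lambda\in\mathbb{R}^n$, define

$$\varphi(\lambda)=\mathbb{E}\max_{j\in[m]}(R_j+\lambda\cdot v_j),\qquad h(\lambda)=\sum_{i=1}^n\min(\lambda_i\underline w_i,\lambda_i\overline w_i),\qquad g=\varphi-h .$$

**Theorem 1.** *Let the performance vectors be i.i.d., bounded and jointly continuous. Let $\mathsf{V}$ be arbitrary, and suppose that some strategy satisfies (1). Then $g$ has a minimizer $\lambda^*$, and:*

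1. *$Q_{TBS}(\lambda^*)$ is fair and has utility $g(\lambda^*)$ a.s., while $U^Q\le g(\lambda^*)$ a.s. for each $Q\in\mathcal{Q}$. Hence $Q_{TBS}(\lambda^*)$ is optimal.*
2. *Every optimal strategy $Q$ satisfies $Q\sim Q_{TBS}(\lambda^*)$.*

By the first assertion, defining optimality through $\mathbb{E}U^Q$ would give the same optimal strategies. The proof has three steps:

- Every value of $g$ bounds the utility of every fair strategy. The same inequality controls how often the strategy disagrees with the TBS.
- A function of the form of $g$ attains its infimum whenever it is bounded below.
- At a minimizer, the TBS is fair and meets the bound.

The next three lemmas carry out these steps.

**Lemma 1.** *Fix $Q\in\mathcal{Q}$, $\lambda\in\mathbb{R}^n$ and $\epsilon\ge0$. Let $D_t=\frac1t\sum_{k=1}^t\mathbb{1}_{\{Q_k\ne J_k\}}$. Then a.s.*

$$U^Q+\epsilon\limsup_{t\to\infty}D_t\ \le\ g(\lambda)+\epsilon\,P(\Gamma<\epsilon).\tag{3}$$

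**Lemma 2.** *Let $K\ge1$, let $X_1,\dots,X_K$ be any random variables lying in $[-M,M]$ a.s., and let $d_1,\dots,d_K\in\mathbb{R}^n$. If*

$$G(\lambda)=\mathbb{E}\max_{l\in[K]}(X_l+\lambda\cdot d_l)$$

*is bounded below on $\mathbb{R}^n$, then it attains its infimum.*

**Lemma 3.** *If $\lambda$ minimizes $g$, then $Q_{TBS}(\lambda)$ is fair and its utility is $g(\lambda)$ a.s.*

### B. Scope of the Theorem

**Remark 2.** Since $\mathsf{V}$ is arbitrary, Theorem 1 applies to heterogeneous systems in which only particular users may be grouped. It also applies to the full-duplex model of [4], with bounded, jointly continuous utilities and fairness in the sense of (1). One simply counts the uplink and the downlink of each terminal as two users.

The following example illustrates Lemma 2 and shows that boundedness cannot be dropped.

**Example 2.** Let $n=2$, $N_{max}=1$, $\underline w=(1,0)$ and $\overline w=(1,1)$. Always serving $u_1$ is fair, and

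$$g(s,0)=\mathbb{E}\max(R_1,R_2-s).$$

Once $s\ge2M$, the second term can be deleted and $g(s,0)$ equals the optimal utility $\mathbb{E}R_1$. If $R_1$ and $R_2$ were independent standard Gaussians, every TBS would serve $u_2$ a positive fraction of the time, and none would be fair.

## V. Conclusion and Future Work

For i.i.d., bounded and jointly continuous performance vectors, and feasible demands in the sense of (1), we have shown that minimizing $g$ produces an optimal TBS. Every optimal strategy is equivalent to it. The proof does not estimate the size of the thresholds. Explicit bounds in terms of $M$ and $\mathsf{V}$ would be useful for analyzing online threshold algorithms such as those in [1], [4].

## Appendix

### A. Proof of Lemma 1

In every slot $k$,

$$R_{Q_k,k}+\lambda\cdot v_{Q_k}+\epsilon\mathbb{1}_{\{Q_k\ne J_k\}}\ \le\ \max_jS_{j,k}+\epsilon\mathbb{1}_{\{\Gamma_k<\epsilon\}} .$$

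Indeed, the first two terms sum to $S_{Q_k,k}$, so the inequality is clear if $Q_k=J_k$ or $\Gamma_k<\epsilon$. Otherwise $S_{Q_k,k}$ is at least $\epsilon$ below the maximum.

Average over $k\in[t]$. The left side becomes $U^Q_t+\lambda\cdot A^Q_t+\epsilon D_t$. The terms on the right are bounded and i.i.d., so their average tends a.s. to $\varphi(\lambda)+\epsilon P(\Gamma<\epsilon)$. Hence a.s.

$$U^Q+\liminf_{t\to\infty}\lambda\cdot A^Q_t+\epsilon\limsup_{t\to\infty}D_t\ \le\ \varphi(\lambda)+\epsilon P(\Gamma<\epsilon).$$

Applying (1) to each coordinate gives $\liminf_t\lambda\cdot A^Q_t\ge h(\lambda)$, and (3) follows. ∎

### B. Proof of Lemma 2

We use strong induction on $K$.

**Case i)** *Some $x\in\mathbb{R}^n$ satisfies $x\cdot d_l\le0$ for all $l$, with at least one strict inequality.*

Let $\mathcal{I}=\{l:x\cdot d_l=0\}$, a proper subset of $[K]$. It is nonempty, since otherwise $G(sx)\to-\infty$ as $s\to\infty$. In particular, this case does not occur for $K=1$. Put

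$$G_0(\lambda)=\mathbb{E}\max_{l\in\mathcal{I}}(X_l+\lambda\cdot d_l)\le G(\lambda).$$

Fix $\lambda$. As $s\to\infty$, the number $(\lambda+sx)\cdot d_l$ stays constant for $l\in\mathcal{I}$ and tends to $-\infty$ for $l\notin\mathcal{I}$. Once the latter numbers are all $2M$ below the former, the terms outside $\mathcal{I}$ a.s. do not affect the maximum. Thus

$$G(\lambda+sx)=G_0(\lambda)\quad\text{for all large }s.$$

So every value of $G_0$ is a value of $G$. Therefore $G_0$ is bounded below, and by induction it has a least value. This value is taken by $G$, and it is the least value of $G$ because $G\ge G_0$.

**Case ii)** *No such $x$ exists.*

The value $G(\lambda)$ depends only on the orthogonal projection of $\lambda$ onto $\mathcal{L}=\operatorname{span}(d_1,\dots,d_K)$. It suffices to minimize over $\mathcal{L}$, and we may assume $\mathcal{L}\ne\{0\}$.

A unit vector $x\in\mathcal{L}$ is not orthogonal to every $d_l$, so the case assumption gives $\max_lx\cdot d_l>0$. By compactness, this maximum is at least some $\delta>0$ on the unit sphere of $\mathcal{L}$. Hence $G(\lambda)\ge\delta\|\lambda\|-M$ on $\mathcal{L}$. Since $G$ is Lipschitz continuous, it attains its infimum. ∎

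### C. Proof of Lemma 3

Let $a=\mathbb{E}v_J$. By the strong law of large numbers, the share vector of $Q_{TBS}(\lambda)$ tends a.s. to $a$, and its utility is a.s.

$$\mathbb{E}R_J=\varphi(\lambda)-\lambda\cdot a .$$

As a function of $\lambda_i$, the variable $\max_jS_j$ is $1$-Lipschitz. By (2), the winning index is a.s. constant near $\lambda$, so the derivative at $\lambda$ is a.s. the $i$th entry of $v_J$. Dominated convergence gives $\partial\varphi/\partial\lambda_i=a_i$.

As a function of $\lambda_i$, $h$ has slope $\overline w_i$ on $(-\infty,0]$ and slope $\underline w_i$ on $[0,\infty)$. At a minimizer of $g=\varphi-h$, each right partial derivative is nonnegative and each left partial derivative is nonpositive. Therefore

$$a_i=\underline w_i\ \text{ if }\lambda_i>0,\qquad a_i=\overline w_i\ \text{ if }\lambda_i<0,\qquad \underline w_i\le a_i\le\overline w_i\ \text{ if }\lambda_i=0 .$$

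Thus the TBS is fair and $\lambda\cdot a=h(\lambda)$. Its utility is $\varphi(\lambda)-h(\lambda)=g(\lambda)$. ∎

### D. Proof of Theorem 1

Lemma 1 with $\epsilon=0$ gives $-M\le U^Q\le g(\lambda)$ a.s., for each $Q\in\mathcal{Q}$ and each $\lambda$. Since $\mathcal{Q}\ne\emptyset$, the function $g$ is bounded below.

Let $\mathcal{C}$ be the finite set $\prod_{i=1}^n\{\underline w_i,\overline w_i\}$. Then $h(\lambda)=\min_{c\in\mathcal{C}}\lambda\cdot c$, so

$$g(\lambda)=\mathbb{E}\max_{j\in[m],\,c\in\mathcal{C}}\big(R_j+\lambda\cdot(v_j-c)\big).$$

By Lemma 2, $g$ has a minimizer $\lambda^*$. By Lemma 3, $Q_{TBS}(\lambda^*)$ is fair and attains the upper bound $g(\lambda^*)$. This proves the first assertion.

If $Q$ is optimal, then $U^Q=g(\lambda^*)$ a.s. Apply (3) with $\lambda=\lambda^*$ and $\epsilon=1/r$, $r\in\mathbb{N}$. Almost surely,

$$\limsup_{t\to\infty}D_t\le P(\Gamma<1/r)\quad\text{for all }r .$$

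The right side tends to $0$ by (2), so $D_t\to0$ a.s. Dominated convergence now gives

$$\frac1t\sum_{k=1}^tP(Q_k=J_k)=1-\mathbb{E}D_t\to1,$$

that is, $Q\sim Q_{TBS}(\lambda^*)$. ∎
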